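# TOURS, 2-FACTORS AND FRACTIONAL 2-FACTORS WITH RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Give the edges of the complete graph on $n$ vertices independent exponential costs of mean 1. We compare the cheapest tour, the cheapest 2-factor and the cheapest fractional 2-factor as $n\to\infty$. We show that (1) both gaps between these three values are of order exactly $1/n$ in probability; (2) multiplied by $n$, they converge in law to two independent variables, each the sum of the points of an explicit Poisson process; (3) the gap between the integer and the fractional 2-factor comes from short odd cycles, and the gap between the tour and the 2-factor from short subtours; and (4) consequently the Held–Karp bound is within $O(1/n)$ of the optimal tour, in probability.

## 1. Introduction

Let the edges of $K_n$ carry independent exponential costs $c_e$ of mean 1. Consider the 2-factor problem and its linear relaxation,

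$$IP_n=\min\Big\{cx \;\Big|\; \sum_{e\ni v}x_e=2\ \ \forall v,\ \ x_e\in\{0,1\}\Big\},$$

$$LP_n=\min\Big\{cx \;\Big|\; \sum_{e\ni v}x_e=2\ \ \forall v,\ \ 0\le x_e\le 1\Big\}.$$

Let $TSP_n$ be the least cost of a 2-factor with a single cycle.

In a basic solution of the relaxation, the fractional components equal $\frac12$ and lie on disjoint odd cycles (cf. Balinski [3]). For unweighted matching, Balas [2] turned this into an exact account of the integrality gap: each odd cycle in a largest disjoint family separated by a maximum matching contributes $\frac12$. He also pointed out that the worst case need not be the relevant test of the relaxation. We give a cycle-by-cycle account for typical weighted instances, and carry it through to the traveling salesman problem.

Frieze [4] showed, for uniform costs, that the tour and the 2-factor differ by $o(1)$. Wästlund [13] solved a version of the relaxation exactly and deduced that $TSP_n\to2.0415\ldots$, the value predicted by Krauth and Mézard [7]. For perfect matching he bounded the excess of the expected cost over its limit by $(\log n)/n$ [12]. Replica calculations express the $1/n$ term of that problem as a sum over odd cycles [8, 9, 10]. For the asymmetric problem, where the optimal assignment is essentially a uniform permutation, Frieze and Sorkin [5] placed the expected gap between the orders $1/n$ and $(\log n)^2/n$. The symmetric problem has no such invariance.

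Put $\Lambda(p)=(1+p)e^{-p}$ and $W(p)=(2+p)e^{-p}$. Let $\Phi$ solve the Krauth–Mézard equation

$$\Phi'(z)=\Lambda(\Phi(-z)),\qquad W(\Phi(0))=1 .$$

Then $W(\Phi(z))+W(\Phi(-z))=2$ (see [11]), and $\Phi$ increases from $0$ to $\infty$. Let $A_1,A_2,\ldots$ be independent, with $P(A_i>z)=e^{-\Phi(z)}$. Reading indices cyclically, define two measures on $(0,\infty)$ by

$$\nu_{\rm sub}(\delta,\infty)=\sum_{\ell\ge3}\frac1{2\ell}\,E\prod_{i=1}^{\ell}(A_i+A_{i+1}-\delta)^+,$$

$$\nu_{\rm odd}(\delta,\infty)=\sum_{\ell\ge3\text{ odd}}\frac1\ell\int_{y_i+y_{i+1}>0}\ \prod_{i=1}^{\ell}\Phi(y_i-\delta)\,e^{-\Phi(y_i+\delta)}\,dy. \tag{1}$$

Let $\Xi_{\rm sub}$ and $\Xi_{\rm odd}$ be the sums of the points of independent Poisson processes with these intensities.

**Theorem 1.** *The variables $\Xi_{\rm sub}$ and $\Xi_{\rm odd}$ are almost surely positive and finite, and*

$$\big(n(TSP_n-IP_n),\ n(IP_n-LP_n)\big)\to(\Xi_{\rm sub},\ \Xi_{\rm odd})\quad\text{in law.}$$

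The Held–Karp (subtour elimination) bound $HK_n$ lies between $LP_n$ and $TSP_n$, so we obtain

**Corollary 1.1.** *The sequence $n(TSP_n-HK_n)$ is bounded in probability.*

The difficulty is to show that long cycles cost nothing at this scale. Sections 2–4 do this for odd cycles, and Sections 5 and 6 for subtours.

We write $c,C$ for positive constants that may vary, $\lesssim$ for inequality up to a constant factor, and whp for "with probability tending to 1". Throughout, $K=(\log n)^2$ and $\ell_0=\lfloor\sqrt{\log n}\rfloor$.

## 2. Augmentations and Separated Odd Cycles

The multigraph model, the urn and the pendant-edge device of this section are Wästlund's [12, 13]. For the use of a penalty, see [14].

Multiply the costs by $n$. Embed the graph in a multigraph $G$ in which the costs of the edges joining two vertices form a Poisson process of rate $1/n$. Loops at each vertex have rate $1/(2n)$. Summing over half-edges $(e,v)$ with other end $x$, Mecke's formula reads

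$$E\sum\Psi(G-e;v,x,c_e)=\frac1n\sum_{v,x}\int_0^\infty E\,\Psi(G;v,x,c)\,dc. \tag{2}$$

Let $b\in\{0,1,2\}^V$ have sum $|b|\gtrsim n$. Vertices of capacity 0 are ignored, and unspecified vertices $a,x,\ldots$ are uniformly random. A *$b$-matching* $M$ is an edge set with degrees at most $b$, a loop counting twice. Its *deficiency* is $N=|b|-2|M|$.

At *time* $t$, let $f(t;b)$ be the minimum of $c(M)+tN$, attained at $M(t)$. Edges dearer than $2t$ are never used. Suppressing $t$, put

$$X_a=f(b)-f(b-1_a),\qquad X_{ax}=f(b)-f(b-1_a-1_x),\qquad J_{ax}=X_{ax}-X_a-X_x,$$

$$Z_a=t+X_a\in[0,2t],\qquad \varphi=\frac1n\sum_aZ_a .$$

The costs are almost surely rationally independent. Decomposing symmetric differences into alternating trails gives three standard facts.

* **(E1)** Let $I_k(b)$ be the least cost of a $b$-matching with $k$ edges. At time $T_k=\frac12(I_k-I_{k-1})$ the optimum changes along one augmenting trail. In particular, degrees never decrease.
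* **(E2)** The optima for $b$ and $b-1_a$ differ by one trail from $a$. If this trail ends by adding an edge at a deficient vertex, that vertex is the *root* of $a$; a deficient $a$ is its own root. The slope of $Z_a$ is 2 if $a$ has a root, and 0 otherwise. A new pendant edge at $a$ is used iff its cost is below $Z_a$. Also $Z_a(T_k)=I_k(b)-I_{k-1}(b-1_a)$.
* **(E3)** If $J_{ax}>0$, the optima for $b$ and $b-1_a-1_x$ differ by one trail from $a$ to $x$. Otherwise the trails could be divided between $a$ and $x$, giving $J_{ax}\le0$.

We expose $G$ as $t$ increases. Some deficient vertices, $g$ in number, are *free*; initially all are. In the *split graph*, each half-edge at a free vertex has a private end of capacity 1. We maintain that $M(t)$ minimizes $c(M)-2t|M|$ in the split graph. We reveal only that graph and the true ends of the half-edges in use. The remaining half-edges are then attached to the free vertices independently and uniformly.

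When the optimum of the split graph augments, it covers at most two new private ends, whose true ends we reveal. The event is *double* if there are two. If the augmentation respects $b$, we perform it, and the saturated vertices cease to be free. Otherwise both half-edges belong to one vertex $w$ of deficiency 1. Then we do not augment, and $w$ ceases to be free.

A deficient vertex that is not free is a *base*. Let $\beta(t)$ be the number of bases, and $\beta_k=\beta(T_k)$.

A deficient vertex $w$ is a base iff some augmenting trail from $w$ to $w$ has net cost at most $2t$. Such trails are the weighted counterpart of the separated odd cycles of [2]. Sufficiency is clear. For necessity, split only $w$. By (E1), the optimum of that graph uses more than $b_w$ half-edges of $w$ from the birth of the base onwards. So $M(t)$ has an improving trail there, and only a trail with both ends at $w$ is infeasible in $G$.

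Count each revealed end as a *draw*, except the second one at a birth. Each draw is uniform among the vertices $v$ drawn fewer than $b_v$ times. Let $g_i$ be the number of these before the $i$-th draw; the law of $(g_i)$ depends only on $b$. By time $T_k$ there have been $2k+\beta_k$ draws.

Write $m=|b|-2k$ and $\tau=\log(3n/m)$. Let $q_j$ be the probability that $g=0$ at some time with $N=j$.

**Lemma 1.**

(a) *For $m\ge1$, $E\beta_k^2\lesssim(1+\tau)^2$.*

(b) *Let $\vartheta$ be $T_k$ or a fixed time. Let $r_a$ be the length of the longest interval ending at $\vartheta$ on which $Z_a$ has slope 2. Then $E[\beta(\vartheta);\mathcal E]\lesssim E[r_a;\mathcal E]$ for any event $\mathcal E$ determined by $\vartheta$. At a fixed time $t$, the expected number of bases whose cheapest closed trail has more than $h$ edges is $\lesssim t\,P(\text{the trail of }a\text{ has at least }h\text{ edges})$.*

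(c) *For $j\ge2$ (and $j\ge4$ in the last bound),*

$$E\int_{N=j}d\varphi\lesssim\frac1j,\qquad E\int_{N=j,\,g=0}d\varphi\lesssim\frac{q_j}j,\qquad E\int_{N=j}J_{ax}^+\,dt\lesssim\frac1{j^2}.$$

*Proof.* (a) When $\rho=N-\beta$ draws remain, $g\ge\rho/2$. So a birth at this value of $\rho$ has conditional probability at most $2/\rho$. If $\rho$ falls to $m/2$ by time $T_k$, there are already $m/2$ bases. Hence $\beta_k$ is at most twice the number of births with $\rho>m/2$.

(b) Let $e=wa$ be an end edge of the cheapest closed trail of a base $w$. Deleting $e$ changes no optimum up to time $\vartheta$, and in $G-e$ we have $c_e\le Z_a(\vartheta)$. Whenever $Z_a>c_e$ before $\vartheta$, the root of $a$ is $w$, since otherwise $e$ would improve the optimum of $G$. Thus $G-e$ and $a$ determine $w$, and they confine $c_e$ to an interval of length $2r_a$. Also, the trail of $a$ is the closed trail minus $e$. Apply (2).

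(c) Suppose $Z_a$ passes $c$ at a time $t$ with $N=j$. The optimum for $b-1_a$ leaves at least $(j-1)/2$ vertices deficient. Join $a$ to one of them by an edge of cost $c$. The new graph has the same optimum until $t$, keeps its bases, and augments at $t$ through the new edge. An augmentation adds at most four half-edges at its end vertices, so (2) gives the first two bounds.

For the third, suppose $J_{ax}(t)>0$. Join $a$ and $x$ to two distinct deficient vertices, at costs $c_1>Z_a$ and $c_2>Z_x$ with $c_1+c_2=2t+X_{ax}$. There are $\gtrsim j^2$ choices of vertices, and $c_1$ ranges over an interval of length $J_{ax}$. By (E3) the new graph augments at time $t$ through both edges, and $X_{ax}$ is the same at all such times $t$. Apply (2) twice. ‖

Let $L_k(b)$ be the fractional analogue of $I_k(b)$, with $0\le x_e\le1$. Put $\gamma(b,k)=E[I_k(b)-L_k(b)]$, and let $n'$ be the number of vertices of positive capacity.

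**Lemma 2.** *We have $ET_k\lesssim1+\log(3n/(m+1))$, and*

$$\gamma(b,k)\le\frac1{n'}\sum_a\gamma(b-1_a,k-1)+\frac n{n'}\,\varepsilon(b,k), \tag{3}$$

*where*

$$\varepsilon(b,k)=E\sum_{i=2k+1}^{2k+\beta_k}\frac1{g_i}+q_{m+2}+C\sum_{j>m}\frac{q_j}j .$$

*Proof.* By (E2), $\sum_aE[I_k(b)-I_{k-1}(b-1_a)]=nE\varphi(T_k)$. Iterate this identity starting from $k$ and from $k-1$, and subtract. Lemma 1(c) gives $ET_k\lesssim\sum_{i<k}1/(m+i+2)$.

Let $Z_a$ pass $c$ at time $t$, and join $a$ at cost $c$ to a vertex that is then free. Nothing changes before $t$, because an improving trail through the new edge in the split graph would also be feasible with that edge pendant. At time $t$ the new half-edge is revealed. Every revealed half-edge arises in this way. By (2), $E\int_0^{T_k}1[g\ge1]\,d\varphi$ is therefore the expected sum of $1/g$ over the half-edges revealed up to $T_k$, with $g$ taken before each event.

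If the first end of a double event exhausts its vertex, the second is a draw with probability $(g-1)/g$, and that draw has $g_i=g-1$. So the expected sum equals $E\sum_{i\le2k+\beta_k}1/g_i$ plus the probability of a birth with $g=1$ before $T_k$. Adding the times with $g=0$ gives

$$E\varphi(T_k)\le E\sum_{i\le2k}\frac1{g_i}+\varepsilon(b,k).$$

Now run the same process for fractional $b$-matchings, which rederives an identity of [13]. Basic solutions have integer degrees. At a breakpoint the optimal face is a segment. A path decomposition in the bipartite double cover shows that along it the degrees rise at one vertex, or equally at two, and fall nowhere. If two new ends belong to one vertex of deficiency 1, we go half way and saturate it. There are thus no bases, and the number of draws equals the total degree.

A pendant edge at $a$ of cost near 0 is used fully in the optimum of size $k$. Hence $L_k(b)-L_{k-1}(b-1_a)$ is the integral of its usage over its cost. The usage is 1 or 0 according as the edge enters at total degree below $2k$ or not, except that it is $\frac12$ for a double event at total degree $2k-1$. The computation above now gives

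$$\frac1n\sum_aE[L_k(b)-L_{k-1}(b-1_a)]=E\sum_{i\le2k}\frac1{g_i}.$$

Subtraction proves (3). ‖

## 3. Local Values

From now on at least $n/10$ vertices have capacity 2. The fraction is immaterial, so we may add a few vertices or lower $n^{o(1)}$ capacities. Let $s\le c_0\log n$, where $c_0$ is a sufficiently small constant. We write $Y\approx Y'$ if $E|Y-Y'|\lesssim n^{-c}$.

Let $S$ be a fixed set of $O(\ell_0)$ vertices, and let $H=G-S$. The *value* of an edge $e=vx$ from $v\in S$ to $H$ is $c_e-X_x(s;H)$. Adjoin at each $v$ infinitely many values equal to $s$. Let $\psi_v(d)$ be the sum of the $d$ smallest values at $v$.

**Lemma 3.** *We have $J_{ax}(s)\approx0$. With probability $1-O(n^{-c})$, for all $d\in\{0,1,2\}^S$, the optimum at time $s$ with capacities $d$ on $S$ and no edges inside $S$ is*

$$f(s;H)+\sum_{v\in S}\psi_v(d_v)+O(n^{-c}). \tag{4}$$

*If $x$ is random, or is the far end of a deleted edge of cost at most $2K$ from $S$, then with the same probability $X_x(s)$ changes by $O(n^{-c})$ when any part of $S$ is restored.*

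*Proof.* The number of vertices of capacity 2 with no edge cheaper than $4s$ has mean $\gtrsim ne^{-4s}$. By Chebyshev's inequality,

$$P\big(N(2s)<cne^{-4s}\big)\lesssim e^{Cs}/n. \tag{5}$$

Since $J$ is 4-Lipschitz in time and vanishes at time 0, $J^+(s)^2\le8\int_s^{2s}J^+dt$. Lemma 1(c) now gives $J^+(s)\approx0$.

It remains to bound $EJ=EX_a(b-1_x)-EX_a(b)$. Add a vertex $v$ of capacity 2, and consider its edges of cost at most $2s$. If it has none, then $X_a$ in the larger graph equals $X_a(b)$. If it has exactly one, going to $x$ at cost at most $n^{-1/3}$, then $X_a$ equals $X_a(b-1_x)$ to within $n^{-1/3}$.

For the average of the $X_a$, conditioning on either property amounts to biasing by the number of vertices of capacity 2 that have it. These properties at two vertices interact only through the edges joining them. So both counts have relative standard deviation $\lesssim e^{Cs}n^{-1/3}$. Hence $EJ=O(n^{-c})$, and $J\approx0$.

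Telescoping gives $f(b-\sum1_{x_i})\approx f(b)-\sum X_{x_i}$ for $O(\ell_0)$ random vertices. Apply this in $H$ to the far ends of every set of at most $2|S|+1$ edges of cost at most $2K$ leaving $S$. The expected number of such sets is $n^{o(1)}$. Minimizing over them gives (4), and doing so with the capacity of $x$ lowered gives the last claim. ‖

Put $\Lambda_b(p)=\frac1n\sum_vP(\mathrm{Po}(p)<b_v)$ and $W_b(p)=\int_p^\infty\Lambda_b$.

**Lemma 4.** *The equation $\Phi_s'(z)=\Lambda_b(\Phi_s(-z))$, $\Phi_s(-s)=0$, has a unique solution on $[-s,s]$. The function $\hat\Phi(z)=\frac1n\sum_x(z+X_x(s))^+$ satisfies $\sup|\hat\Phi-\Phi_s|\approx0$. For $0\le z\le s$,*

$$cz\le\Phi_s(z)\le C(1+z),\qquad \Phi_s(-z)\lesssim e^{-cz}. \tag{6}$$

*Moreover $N(s)/n\approx W_b(\Phi_s(s))$, and the number of deficient vertices divided by $n$ is $\approx\Lambda_b(\Phi_s(s))$.*

*Proof.* Given $G-v$, the values at $v$ below $s$ form a Poisson process with mean function $\hat\Phi_{G-v}$. By (4), $X_v\approx\tilde X_v$, the $b_v$-th smallest value. The variable

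$$U_v(z)=1[\tilde X_v>z]-P(\mathrm{Po}(\hat\Phi_{G-v}(z))<b_v)$$

has mean 0 given $G-v$. By Lemma 3, computing $U_w$ in $G-v$ instead of $G$ changes it by $O(n^{-c})$ in $L^1(dz\,dP)$. Hence $\int EU_vU_w\,dz=O(n^{-c})$ for $v\ne w$. Since $n\hat\Phi'(z)$ counts the $v$ with $X_v>-z$, the function $\hat\Phi$ solves the equation with an integrated error $\approx0$.

Extend $\Lambda_b$ to a nonincreasing $C^1$ function bounded by 2. The pair $(p,q)=(\Phi_s(z),\Phi_s(-z))$ must solve

$$p'=\Lambda_b(q),\qquad q'=-\Lambda_b(p),\qquad p(0)=q(0)=p_0,\qquad q(s)=0.$$

The quantity $W_b(p)+W_b(q)$ is conserved, which bounds $p_0$ by a constant whenever $q(s)$ is near 0.

Let dots denote derivatives in $p_0$. Then $\Lambda_b(p)\dot p+\Lambda_b(q)\dot q=2\Lambda_b(p_0)$. If $\dot q<\Lambda_b(p_0)$, then $\dot p>0$, and so $\dot q$ is nondecreasing in $z$. Hence $\dot q\ge\min(1,\Lambda_b(p_0))$ throughout. This gives a unique $p_0$. With Gronwall's inequality it also shows that errors in the equation grow by a factor of at most $Ce^{Cs}$.

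Next, $p'\ge\Lambda_b(p_0)$ and $q(z)=\int_z^s\Lambda_b(p)$, which give (6). The means of the last two quantities follow from (4). By (E2), changing the edges at one vertex changes them by $O(1/n)$, so their variances are $O(1/n)$ by the Efron–Stein inequality. ‖

The proof also shows that $W_b(\Phi_s(s))$ is continuous and strictly decreasing in $s$. For $b\equiv2$ it shows that $\Phi_s\to\Phi$ as $s\to\infty$.

The next lemma passes to later times. Its first step adapts Aldous's argument for essential uniqueness [1].

**Lemma 5.** *For $1\le s\le c_0\log n$ and $t\ge s$, the difference $D_{ax}=X_{ax}(t)-X_a(s)-X_x(s)$ satisfies $E|D_{ax}|\lesssim t^Ce^{-cs}$.*

*Proof.* Call a quantity *small* if its mean absolute value obeys such a bound. By Lemma 4, $N(s)/n$ is small.

For each $v$, take $S=\{v\}$ and write $\mathrm{val}_v(e)$ for the values. Let $P_v\le Q_v$ be the $b_v$-th and $(b_v+1)$-th smallest, and put $y_v=\frac12(P_v+Q_v)$. For an edge $e=vw$ of cost at most $2t$, let $p_v$ be the $b_v$-th smallest value at $v$ with $e$ omitted, and put $r=c_e-p_v-p_w$.

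Apply Lemma 3 with $S=\{v,w\}$. Up to small errors, $\mathrm{val}_v(e)=p_v+r$, with $r\le0$ if $e\in M(s)$ and $r\ge0$ otherwise. Checking both signs of $r$ gives

$$c_e-y_v-y_w=\tfrac12\sum_{u\in e}\big[(\mathrm{val}_u(e)-Q_u)^+-(P_u-\mathrm{val}_u(e))^+\big].$$

The first terms vanish if $r\le0$, and the second if $r\ge0$.

Sum this over $M(t)\setminus M(s)$ and subtract the sum over $M(s)\setminus M(t)$. Loops contribute $O(t^2)$ in mean. The two costs differ by at most $tN(s)$, and the degrees by at most $N(s)$ in total. Hence, for $v$ of capacity 2,

$$\rho_v=\sum_{e\in M(t)}(\mathrm{val}_v(e)-Q_v)^++\sum_{e\notin M(t)}(P_v-\mathrm{val}_v(e))^+\quad\text{is small.}$$

Condition on $H=G-v$. Put $z=c_1s$ and $\eta=e^{-z}$ with $c_1$ small; we may assume $z+2<s$. Call $x$ *ordinary* if $X_x(s;H)\ge-z$. By Lemma 4, all but a small fraction of the vertices are ordinary.

For ordinary $a$, let $\alpha_an$ be the number of ordinary $x$ for which $D_{ax}(H)$ is more than $\eta$ from its median over ordinary $x$. There are then a low and a high set of ordinary vertices, each of size at least $\alpha_an/2$, between which $D_{ax}$ differs by at least $\eta$. Consider the following event.

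* Exactly three values at $v$ lie below $z+1+\eta/2$.
* One of them lies in $[z,z+\frac12]$, and its edge goes to an ordinary vertex $a$.
* The other two lie in $[z+1,z+1+\eta/4]$, and their edges go to the low set of $a$.
* Some edge to the high set has value below $z+1+3\eta/4$.

Its probability is $\gtrsim e^{-\hat\Phi(z+2)}\eta^3\frac1n\sum_a\alpha_a^3$.

On this event, suppose that $v$ is saturated and has no loop or parallel edges of cost at most $2t$. If $\rho_v<\eta/4$, then $M(t)$ uses the edge to $a$ and a low edge. That is impossible, since a pair of edges to $a$ and $x$ costs the sum of its values minus $D_{ax}$, and the high edge does better.

By Markov's inequality and (6), the average of $\alpha_a^3$ is therefore small if $c_1$ is small enough. By symmetry in $a$ and $x$, there is a number $\mu(H)$ for which $D_{ax}(H)-\mu(H)$ is small.

Finally, consider $G$ with capacities $b$ and with $b-1_v-1_x$. Except with small probability, $v$ is saturated in both at time $s$, and hence at time $t$. Each optimum then lowers exactly two capacities of $H$. So in both cases $f(t)-f(s)$ equals $f(t;H)-f(s;H)-\mu(H)$ up to a small error, and $D_{vx}(G)$ is small. Since $G$ can itself play the role of $H$, it follows that $\mu(G)$ is small. ‖

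**Remark 1.** *For $s=c_0\log n$, formula (4) also holds at time $K$, with $f(K;H)$ in place of $f(s;H)$, provided $\sum d_v$ is even.*

*Proof.* Telescope in pairs, using Lemma 5. With probability $1-O(n^{-c})$, the two smallest values at each vertex of $S$ are below $s$, which gives the upper bound. For the lower bound, suppose an odd number of edges leave $S$. The unpaired far end $x$ gains at most $X_x(s)+K-s$, because $X_x$ is 1-Lipschitz. But $S$ is then deficient, which costs $K$ instead of $s$. ‖

**Planting.** To count copies of a subgraph with $O(\ell_0)$ edges of cost at most $2K$, we use (2) to place it on a fixed set $S$. By (4), the optimization reduces to that subgraph, with cost $\psi_v(b_v-d)$ at a vertex of degree $d$. By Lemma 4, the values may be replaced by independent Poisson processes with mean function $\Phi_s$.

The cost vectors have total measure $n^{o(1)}$. Those for which two subsets of the edges are within $n^{-c}$ of a tie have measure $n^{-c+o(1)}$. So all errors are polynomially small relative to $n^{\#\text{vertices}-\#\text{edges}}$.

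By the last claim of Lemma 3, the value of $e=vx$ may equally be defined as $c_e-X_x(s;G-e)$, so several subgraphs can be planted at once. Thus counts of bounded paths with prescribed ranges of costs and values concentrate, by second moments. Counts of bounded cycles have Poisson limits, by factorial moments.

## 4. Integer and Fractional 2-Factors

**Lemma 6.** *For $m\ge1$, $E\beta_k\lesssim m^{-1/2}+(m/n)^c$. For fixed $m$ and fixed $j\ge2$, $E\beta_k\to0$ and $q_j\to0$.*

*Proof.* Put $D_a(b)=X_a(t;b)-X_a(s;b)$. Up to small errors, Lemma 5 says that $D_a(b)=-D_x(b-1_a)$. Applying it twice gives $D_a(b)=D_{x'}(b-1_a-1_x)=D_x(b)$. Hence, up to small errors,

$$J_{ax}(t;b)=-2D_a(b),\qquad J_{xx'}(t;b-1_a)=2D_a(b). \tag{7}$$

By Lemma 1(a) we may assume that $m$ and $\tau$ are large. Take $s=c_0\tau$ and $t_1=e^{c's}$ with $c'$ small. By (7) and Lemma 1(c),

$$E\int_s^{t_1}|D_a|\,1[t<T_k]\,dt\lesssim1/m+e^{-cs}.$$

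If $2s\le T_k\le t_1$, then $D_a$ has slope 1 on a subinterval of length $r_a/2$, so the integral is at least $r_a^2/16$. Lemma 1(b) bounds $E\beta_k$ on this event. Its complement has probability $\lesssim e^{-c\tau}$, by (5) and Lemma 2, and there we use Lemma 1(a).

For the second assertion it suffices to show, for fixed $j$, that whp no double event occurs while $N=j$ and a base exists. Indeed, the first assertion makes a base unlikely on arrival at a large fixed value of $N$. After that, each base is saturated by the next augmentation, before another is born.

Consider such an event, at a time $t$. Whp $s\le t\le K$, where now $s=c_0\log n$. Let $e_1,e_2$ be the revealed end edges, and $e_3,e_4$ the end edges of the closed trail of the base. Let $c_i$ be their costs and $a_i$ their far ends. By (2), a coincidence among these edges or among their far ends has probability $n^{-1+o(1)}$.

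Neither trail passes through an end of the other. It would split there into two feasible trails, neither of which is improving. Delete the four edges, and in the resulting graph put $r_i=c_i-Z_{a_i}$ and $J_{ii'}=J_{a_ia_{i'}}$. Then

$$r_1,r_2\ge0,\qquad r_1+r_2=J_{12},\qquad r_3+r_4\le J_{34}.$$

For $i\le2<i'$, (E3) and optimality give $J_{ii'}\le0$ or $r_i+r_{i'}\ge J_{ii'}$.

Let $\zeta$ be the largest difference among the six numbers $J_{ii'}$. By (7), $\zeta\approx0$ for random $a_i$. If some mixed $J_{ii'}$ is nonpositive, then $0\le r_1\le\zeta$. Otherwise $2r_i\ge J_{i3}+J_{i4}-J_{34}$ for $i=1,2$. In both cases $c_1$ is confined to an interval of length $2\zeta$. Replace the variable $c_2$ by $t$, as in Lemma 1(c). Then (2) bounds the probability by $Cj^4K^3n^{-c}$. ‖

Use Lemma 6 for $m\le\sqrt n$ and Lemma 1(a) otherwise. This gives $P(\beta_k>m/2)\lesssim m^{-1-c}$, and hence $q_j\lesssim j^{-1-c}$. When $\rho$ draws remain, $g_i\ge\rho/2$. Therefore

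$$\varepsilon(b,k)\lesssim m^{-1-c}+m^{-1}(m/n)^c\ \ (m\ge1),\qquad \varepsilon(b,k)\to0\ \text{ for fixed }m\ge0. \tag{8}$$

For odd $\ell\ge1$, let $\Gamma_\ell(t)$ be the integral over $\delta>0$ of the $\ell$-th term of (1), restricted to $\max y_i+\delta<t$.

**Lemma 7.** *Fix $t>0$ and put $\theta=\Phi(-t)$. Suppose the fractions of vertices of capacity 2 and 1 tend to $e^{-\theta}$ and $\theta e^{-\theta}$, and $m/n\to2-W(\theta)$. Then*

$$\limsup n\,\varepsilon(b,k)\le\sum_\ell\Gamma_\ell'(t)\big/\Lambda(\Phi(t)).$$

*Proof.* Here $\Lambda_b(p)\to\Lambda(\theta+p)$, so $\Phi_t\to\Phi-\theta$. By Lemma 4, $T_k\to t$ and $g_{2k+1}/n\to\Lambda(\Phi(t))$ in probability.

We plant at time $s=t$, recording each lost unit of capacity as a value $-\infty$. The two smallest values $A_v\le B_v$ then come from a Poisson process with mean function $\Phi$ on $[-t,t)$, capped at $t$.

Write the costs on an odd cycle as $y_i+y_{i+1}$. The Jacobian is 2, so rooted cycles have intensity $dy$. An edge subset with degrees $d_v$ costs more than the all-$\frac12$ solution by

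$$\sum_{d_v=0}(B_v-y_v)+\sum_{d_v=2}(y_v-A_v). \tag{9}$$

Some $d_v$ differs from 1, and each single term can occur alone.

Suppose the cycle is the closed trail of a base $w$. Then $B_w=t$, the number $\delta=t-y_w$ is positive, and every term in (9) is at least $\delta$. The expected number of such cycles of length $\ell$ is thus at most $\Gamma_\ell'(t)+o(1)$. Bounded closed trails that are not cycles are negligible.

For long trails we use Lemma 1(b). Plant the first $h$ edges $v_0\cdots v_h$ of the trail of $a$. Put $z_h=B_h$ and $z_i=c(v_iv_{i+1})-z_{i+1}$. All these edges change status only if $A_i\le z_i\le B_i$ for every $i<h$, and each such condition has probability $\Phi(z_i)e^{-\Phi(z_i)}$. With $\lambda=\Lambda\circ\Phi$,

$$\int_{-y}^t\Phi(z)e^{-\Phi(z)}\lambda(-z)\,dz=\lambda(-y)-\lambda(t)\le(1-\lambda(t))\,\lambda(-y). \tag{10}$$

The limiting probability therefore decays geometrically in $h$, and $\limsup E\beta(t)\le\sum\Gamma_\ell'(t)$.

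The same calculation at a time $t'<t$ gives a bound that converges to this one as $t'\to t$. The expected number of births between $t'$ and $T_k$ then tends to 0, by the proof of Lemm 1(a). That lemma also supplies uniform integrability, and it shows that the terms $q_j$ contribute $o(1/n)$. ‖

From now on $b\equiv2$, $s=c_0\log n$, and we work at time $K$. Let $F$ be the optimum. Write $I=I_n(b)$ and $L=L_n(b)$; these allow loops and digons.

At a vertex $v$ of a cycle, let $A_v\le B_v$ be the two smallest values of edges off the cycle. We give a cycle two *marks*, which count only when positive.

* The *odd mark* of an odd cycle is $\min_v\min(B_v-y_v,\ y_v-A_v)$.
* The *subtour mark* is $\min_{e=vw}(A_v+A_w-c_e)$. For a loop it is $A_v+B_v-c_e$.

By planting, up to negligible errors, a cycle lies in $F$ iff its subtour mark is positive. That mark is then the cost of breaking it. No cycle has both marks positive.

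Let $\Sigma_{\rm odd}$ and $\Sigma_{\rm sub}$ be the sums of the marks over cycles whose length and edge costs are at most $h$. The marks converge to independent Poisson processes. As $h\to\infty$, those of lengths $\ell\ge3$ have the intensities $\nu_{\rm odd}$ and $\nu_{\rm sub}$.

Both measures have infinite mass. At $\delta=0$, their $\ell$-th terms are $1/\ell$ and $1/(2\ell)$ times the traces of the $\ell$-th powers of two self-adjoint Hilbert–Schmidt operators with nonnegative kernels. The squares of these operators have positive kernels. Each operator has a positive eigenfunction with eigenvalue 1, by (10) with $t=\infty$ and by the identity $E[(z+A)^+\Phi(A)]=\Phi(z)$. So the traces tend to 1.

We write $o_*$ for a quantity that tends to 0 in probability when $n\to\infty$ and then $h\to\infty$.

**Theorem 2.** *We have $E(I-L)=O(1)$ and $I-L=\Sigma_{\rm odd}+o_*$.*

*Proof.* Iterate (3) from $k=n$. After $j$ steps we have $m=j$. By the law of large numbers, the capacities are as in Lemma 7, with $nW(\theta)=2n-j$ and $n'\sim n\Lambda(\theta)$. The fraction of capacity 2 exceeds $1/10$ except with exponentially small probability, while always $\varepsilon\lesssim\log n$.

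By (8), the resulting sum is bounded. Its terms with $j\le\eta n$ contribute $O(\eta^c)+o(1)$. Since $dj=n\Lambda(\theta)\,d\theta$ and $|d\theta|=\Lambda(\Phi(t))\,dt$, Lemma 7 gives

$$\limsup E(I-L)\le\sum_{\ell\ge1\text{ odd}}\Gamma_\ell(\infty). \tag{11}$$

The right side is the limit, as $h\to\infty$, of the mean of the limit law of $\Sigma_{\rm odd}$.

Starting instead from $k=n-1$ gives $\gamma(b,n-1)=O(1)$. So $L_n-L_{n-1}$, like $T_n$, has mean $O(\log n)$. Hence whp both problems have deficiency 0 already at time $K/2$.

Now put $\frac12$ on the cycles counted in $\Sigma_{\rm odd}$, omitting the one of least mark if their number is odd. Complete the solution by Remark 1. By (9), $I-L\ge\Sigma_{\rm odd}-o_*$, because the least mark is $o_*$. Since $I-L\ge0$, Fatou's lemma and (11) force equality. ‖

## 5. Subtours

We use the dual program to recover a uniform random structure inside $F$. For $y\le K$, put

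$$\Omega(y)=\sum_vb_vy_v-\sum_{e=vw}(y_v+y_w-c_e)^+ .$$

For any $b$-matching $M$, the *excess* $c(M)+KN-\Omega(y)$ is a sum of nonnegative terms. These are $(c_e-y_v-y_w)^+$ for $e\in M$, then $(y_v+y_w-c_e)^+$ for $e\notin M$, and $K-y_v$ for each unit of deficiency.

Fix $R\ge10$; constants may now depend on $R$. Call $y$ a *certificate* if the optimum has excess at most $R$. An edge is *forced* for $y$ if its cost is at most 1 and $y\ge R$ at both ends. Every solution of excess at most $R$ contains every forced edge.

The *slack* of $e\in F$ is the cost of forbidding $e$. Let $\Delta(C)$ be the least slack on a cycle $C$ of $F$. A *link* is an edge of $F$ whose two neighbors in $F$ are forced for every certificate.

**Lemma 8.**

(a) *For $(\log n)^{-100}\le\delta\le1$, with probability $1-O(n^{-c})$ there are $\gtrsim\delta n$ links with slack in $(\delta/3,2\delta/3)$. They have cost at most $8R+2$, and $y\ge2R+1$ at both ends for every certificate.*

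(b) *Let $\ell\le\ell_0$, and let $b\equiv2$ except at two vertices at most. Consider the event that the optimum contains a path of $\ell$ edges from a given vertex, none of which is forced for some certificate. Its probability is $\lesssim e^{-c\ell}$.*

*Proof.* Plant a path $v_0\cdots v_\ell$. Use $A_i$ for the least value at $v_i$, but the second least at an end of capacity 2. In the reduced problem the whole path is used iff $c(v_{i-1}v_i)<A_{i-1}+A_i$ for all $i$. The differences are then the slacks.

Call an interior vertex *high* if both its values lie in $[4R,4R+1]$. Raising its capacity by 2 and using both edges raises the optimum by at most $8R+2+o(1)$, while $\Omega$ rises by $2y_v$. So $y_v\le4.5R+1+o(1)$ for every certificate. Hence, if a path edge of cost at least $8R-1$ joins two high vertices, both of its ends have $y\ge2.5R-2-o(1)\ge2R+1$. A path edge of cost at most 1 between two such edges is forced.

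For (a), take six consecutive high vertices. Let the five edges between them be alternately of cost at least $8R-1$ and at most 1, with the middle one having the required slack. These conditions have measure $\gtrsim\delta$, and the count concentrates.

For (b), let $A,B$ be the first two values at a vertex. Then $\Phi_s(z)P(A\in dz)\le P(B\in dz)$ and $E(z+B)^+=\Phi_s(z)$. Integrating over the costs, the weight of the path is at most $\Phi_s(A_0)$ times its probability under the Markov chain

$$P(z,dz')=(z+z')^+P(B\in dz')/\Phi_s(z).$$

From any state, the chain moves to $[0,\infty)$ with probability at least $P(B\ge0)$. From there it produces four consecutive high vertices, with the edge costs above, with probability at least $c$. Finally, $E\Phi_s(A_0)=O(1)$. ‖

A typical path tells us about cycles only after a switching, since a given edge rarely lies on a short cycle.

**Lemma 9.** *Let $2\le\ell\le\ell_0$. Except with probability $O(e^{-c\ell})$, every cycle of $F$ of length at least $\ell$ contains, for every certificate, a forced edge.*

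*Proof.* Assume the conclusion of Lemma 8(a) for $\delta=1$. Let $C$ be a violating cycle, with certificate $y$ and length in $[j,2j)$. Choose $e=aa'\in C$, naming the ends so that $y_{a'}\ge-R/2$.

Choose one of the links $e'=dd'$, disjoint from $e$ and from the next $\ell_0$ edges of $C$ beyond $a$. Unless $j\gtrsim n$, choose it off $C$. There are $\gtrsim n$ choices.

Delete $e$ and $e'$, add an edge $e''=a'd'$ of cost at most 1, and lower the capacities of $a$ and $d$ to 1. The solution $F-e-e'+e''$ has excess at most $R$, while every solution without $e''$ has excess greater than $R$. Solutions with $e''$ can be switched back, which changes their cost by a constant. So $F-e-e'+e''$ is optimal and $y$ is a certificate. The path from $a$ now exhibits the event $\mathcal B$ of Lemma 8(b), with $\min(j-1,\ell_0)$ edges.

Given the new instance, there are $O(j)$ candidates for $e''$: either it is among the first $2j$ edges from $a$, or $j\gtrsim n$. Apply (2) to $e$, $e'$ and $e''$.

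If $j\ge\ell_0$, allow every choice of $e$ and use $c_e\le2K$. The expected number of violating cycles is then $\lesssim K\,P(\mathcal B)$.

If $j<\ell_0$, let $e$ be the cheapest edge of $C$. Then $c_e$ is at most the cost of the first edge from $a$, which has bounded second moment by planting. The expected number is then $\lesssim jP(\mathcal B)^{1/2}$.

Sum over dyadic $j$. ‖

Let $y^*$ be the maximizer of $\Omega$ of least norm. By Theorem 2, it is a certificate with probability tending to 1 as $n\to\infty$ and then $R\to\infty$. From now on "forced" refers to $y^*$.

Let $U$ be the set of forced half-edges. Re-pair them by an independent uniform pairing $\sigma$, keeping the list of costs, and call the result $G^\sigma$.

The function $\Omega$ is unchanged near $y^*$. By concavity, $y^*$ is therefore still the maximizer of least norm. Moreover, the edges of cost at most 1 inside a fixed vertex set are paired uniformly, given their degrees. Hence **$G^\sigma$ has the law of $G$**. Solutions of excess at most $R$ in the two graphs correspond, with equal costs.

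Removing the forced edges from such a solution leaves some *unforced cycles*, and paths called *segments*, which define a pairing of $U$. Let $\pi_0$ be this pairing for $F$. Each link is a segment, so whp $|U|\gtrsim n$ when $y^*$ is a certificate. The other cycles of the optimum in $G^\sigma$ are those of $\pi_0\cup\sigma$.

**Lemma 10.** *The sum $\sum_C\Delta(C)$ over all cycles of $F$ is bounded in probability, and it equals $\Sigma_{\rm sub}+o_*$.*

*Proof.* Take $R$ so large that $I-L\le R-1$ with probability close to 1. Then slacks up to 1 agree in $G$ and $G^\sigma$.

For $i\le|U|/4$, the expected number of cycles of $\pi_0\cup\sigma$ with $i$ segments is $\lesssim1/i$. The segments of each such cycle form a uniformly random set. At most two cycles are longer.

Apply Lemma 8(a) for dyadic $\delta$. A cycle with $i$ segments has $E\min(\Delta,1)\lesssim1/i+(\log n)^{-100}$. So the cycles with more than $i$ segments contribute $O(1/i)+o(1)$ to the mean of $\sum\min(\Delta,1)$.

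The remaining cycles have lengths bounded in probability. For cycles with few segments, this holds because a random segment has bounded mean length. For unforced cycles it follows from Lemma 9. Planting then bounds their number and costs, and identifies each $\Delta(C)$ with the subtour mark. ‖

## 6. Generating Tours from 2-Factors

Breaking a subtour changes a long trail, and may create other subtours. We therefore produce a large family of nearly optimal 2-factors and show that one of them is a tour.

Reveal the pairs of $\sigma$ one at a time. A pairing $\pi$ is *alive* while it forms no cycle with the revealed pairs. It then consists of paths, which induce a pairing of the remaining points. On $j$ points, $\pi\cup\sigma$ is a single cycle with probability

$$p_j=\prod_{i=4,6,\ldots,j}\frac{i-2}{i-1}\asymp j^{-1/2}.$$

Estimates of the following kind go back to Kim and Wormald [6].

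**Lemma 11.** *If two pairings $\pi,\pi'$ of $j$ points share $o(j)$ pairs, then both form a single cycle with $\sigma$ with probability $(1+o(1))p_j^2$.*

*Proof.* Let $f(\pi,\pi')\lesssim\sqrt j$ be this probability divided by $p_j^2$. At each step, reveal the partner of a point on a shortest cycle of the union of the two induced pairings, and condition on both staying alive.

With $i$ points left, $f$ equals its expected next value times a factor. The factor is $1+1/(i-2)$ if the point lies in a shared pair, and $1-1/(i-2)^2$ otherwise.

A step of the first kind removes a shared pair. Any step creates shared pairs, at most two of them, with probability $O(1/i)$. So during the first $j/3$ steps the product of the factors is bounded. It is $1+o(1)$ except with probability $O(j^{-2})$.

Let $\kappa$ be the number of cycles of the union. If $\kappa\ge2$, it falls by 1 with probability at least $1-1/\kappa$, and otherwise rises by at most 1. If $\kappa=1$, it stays 1 with probability at least $\frac12$, since the cycle splits only when the two points are at odd distance. Initially $\kappa\le j/4+o(j)$. So $\kappa=o(j)$ after $j/4+o(j)$ steps, except with probability $O(j^{-2})$.

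Run independently a second such process, started from $\pi$ and a uniform pairing $\pi''$. The sum of the two counts has negative drift when it exceeds 20. From 20 or below, both counts reach 1 together within 20 steps with probability at least $2^{-40}$.

So, except with probability $O(j^{-2})$, the two states become isomorphic within $j/3$ steps. Hence $f(\pi,\pi')=(1+o(1))Ef(\pi,\pi'')+o(1)$, and $Ef(\pi,\pi'')=1$. ‖

**Lemma 12.** *Let $\pi_0$ be a pairing of $N$ points, and put $\omega=\log N$. Let $\mathcal S\subseteq\pi_0$ have at least $N\omega^{-101}$ pairs. Let $\xi$ be a random object, independent of $\sigma$, that includes $\lceil\omega^{40}\rceil$ independent uniform samples from $\mathcal S$. On an event of probability at least $\frac12$, suppose $\xi$ determines a pairing $\pi_\xi$ that contains none of the samples and differs from $\pi_0$ in at most $N^{1-c}$ pairs.*

*Reveal $\sigma$ in random order, and condition on $\pi_0$ being alive when $j_1\asymp N\omega^{-120}$ points remain. Then whp some $\pi_\xi$ forms a single cycle with $\sigma$.*

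*Proof.* The conditioning event has probability $\asymp\omega^{-60}$. Let $z_j$ be the probability over $\xi$ that $\pi_\xi$ is defined and alive with $j$ points left.

Unconditionally, the cycles that a pairing closes by stage $j_1$ contain $O(N/j_1)$ pairs on average. So a given pair lies on one with probability $O(1/j_1)$. While $\pi_0$ is alive, any cycle closed by $\pi_\xi$ contains a changed pair. Hence $z_{j_1}\ge\frac14$ whp.

Let $j_0\asymp\omega^{20}$ and $j_0\le j\le j_1$. Call a path *rich* if it contains at least $|\mathcal S|/(j\omega^{10})$ pairs of $\mathcal S$. Take independent copies $\xi,\xi'$. Each of the following statements fails with unconditional probability at most $e^{-c\omega^6}$.

(i) *If $\pi_\xi$ is alive, all but $j\omega^{-3}$ of its paths are rich.* The paths arise by cutting a uniform cyclic order of the pairs at $j/2$ random places. Apart from the stated probability, consecutive members of $\mathcal S$ are at most $N\omega^6/|\mathcal S|$ apart. Each cut then creates a path that is not rich with conditional probability $O(\omega^{-4})$, and it creates at most two.

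(ii) *If both are alive, at most $\omega^6$ pairs of points are joined in both by different paths.* Call such a pair accidental. A step that involves a shared pair does not increase their number. At any other step, given the first revealed point, at most three choices of its partner create a shared pair, and each creates at most two. So the number is dominated by twice a sum of independent Bernoulli variables with mean $O(\omega)$.

(iii) *Given at least $j\omega^{-2}/2$ rich paths, determined by $\sigma$ and $\xi$, the samples of $\xi'$ hit more than $\omega^6$ of them. For $j=j_0$ they hit every rich path.* Indeed, each sample hits a given rich path with probability at least $1/(j\omega^{10})$.

Call a pair of remaining points *frozen* if it is induced by more than a fraction $1-N^{-3}$ of the alive mass. Suppose $z_j\ge e^{-\omega^3}$ and that $j\omega^{-2}$ pairs are frozen. Then with probability at least $z_j^2/2$, both $\xi$ and $\xi'$ are alive and induce all the frozen pairs. A frozen path of $\pi_\xi$ that is hit by $\xi'$ gives an accidental pair, so one of (i)–(iii) fails. Whp, therefore, this situation never occurs.

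As long as $z_j\ge e^{-\omega^3}$, the chance of ever revealing a frozen pair is thus $\lesssim\sum_j\omega^{-2}/j=o(1)$. A step removes on average a fraction $1/(j-1)$ of the alive mass. On pairs that are not frozen, it therefore lowers $\log z$ by $O(\omega/j)$ on average. These losses sum to $O(\omega^2)$, so $z_{j_0}\ge e^{-\omega^3}$ whp.

By (i)–(iii), two independent alive samples at stage $j_0$ then share $o(j_0)$ pairs, except with probability $o(j_0^{-1/2})$. By Lemma 11 and Chebyshev's inequality, the final alive mass is whp $(1+o(1))p_{j_0}z_{j_0}>0$. ‖

**Theorem 3.** *We have $n\,TSP_n=I+\Sigma_{\rm sub}+o_*$.*

*Proof.* A tour breaks every short cycle, so the lower bound follows by planting.

For the upper bound, fix $R$ and let $\sum\Delta(C)$ refer to $G^\sigma$. Work on the event $I-L+\sum\Delta(C)\le R-1$, and assume that the unforced cycles have bounded number and length. By Theorem 2 and Lemmas 9 and 10, these restrictions lose an arbitrarily small probability. It suffices to find whp a tour in $G^\sigma$ of cost $I+\sum\Delta(C)+o(1)$. The slacks involved agree in $G$ and $G^\sigma$.

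*Step 1. Deletions.* Put $\lambda=\log\log n$ and $\delta=(\log n)^{-100}$. Call an edge of the optimum *soft* if its slack is at most $\delta$.

Reveal $\sigma$ until $j_1\asymp|U|(\log n)^{-120}$ points remain. Let $Q$ be the set of points on the cycles that $\pi_0$ has closed. Whp there are at most $\lambda^2$ such cycles, and $|Q|\le(\log n)^C$. Given $G$ and the sizes of these cycles, their segments are uniformly random.

Delete from $G$, one at a time:

1. an edge of least slack from each unforced cycle;
2. an edge of least slack from each closed cycle;
3. $\lceil(\log n)^{41}\rceil$ times, a uniformly random soft edge of the current graph.

Let $G^*$ be the result and $F^*$ its optimum. Call the segments in $Q$ and the links deleted in phase 3 *special*.

*Step 2. All these graphs are typical.* We claim that if a property fails for $G$ with probability $O(e^{-c\ell_0})$, then whp it holds for every graph in the sequence. We may assume that each vertex has at most $K^2$ edges of cost at most $2K$.

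An edge of phase 1 closes a bounded path, so the intensity of ways of restoring it is $K^{O(1)}$. A given $r$-tuple of edges is chosen in phase 2 with conditional probability at most $(C|Q|/n)^r$, and the intensity of ways of restoring $r$ edges is $(CKn)^r$. By (2), the first two phases multiply probabilities by at most $e^{O(\lambda^3)}$.

For phase 3, compare the number of soft edges with the intensity of new edges that would be soft. By (2) these have the same mean, which is of order $\delta n$. By planting, both are within a factor $1\pm n^{-c}$ of it, except with probability $O(n^{-c})$. So deleting a random soft edge changes the law of $G$ by $O(n^{-c})$ in total variation. This proves the claim.

The same bounds apply to the pair $(G^*,v)$, compared with $G$ and an independent uniform vertex. Here $v$ may be an end of an edge deleted in phase 2 or 3, or an end of an unbroken segment in $Q$. In phase 3 this costs one further factor $(\log n)^C$.

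*Step 3. Stability.* A *piece* is an edge, or a cycle of length at most $\ell_0$, with costs at most $2K$. Two disjoint pieces are *independent* if the optimum, as a function of the edge subsets imposed on them, is within $n^{-c}$ of a sum of two separate functions. A piece is *clear* if its best subset wins by more than $10n^{-c}$.

By planting and Markov's inequality, the following hold with probability $1-O(n^{-c'})$.

* The cycle pieces are clear and pairwise independent.
* All but $n^{1-c'}$ edges are clear, independent of every cycle piece, and independent of all but $n^{1-c'}$ edges.

By Step 2, they hold whp throughout the sequence. The bounds in Step 2 also show that whp no edge of phase 2 or 3 is exceptional, and that no edge of phase 2 depends on an earlier deleted piece.

Deleting an edge of one piece preserves the best subset of each clear piece independent of it, and changes its slacks by $O(n^{-c})$. Therefore whp:

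* $F^*$ costs at most $I+\sum\Delta(C)+o(1)$, since phase 3 costs at most $2(\log n)^{-59}$;
* all but $n^{1-c}$ edges keep their status throughout, and their slacks change by $o(\delta)$;
* every cycle of $F^*$ of length at most $\ell_0$ is a cycle of $F$.

The excess of $F^*$ is at most $R$. Since $T_n\le K/2$, it is a 2-factor, and it contains all forced edges.

Deleting edges only increases $\Omega$, so $y^*$ is a certificate for $G^*$. By Lemma 9 and Step 2, $F^*$ has no long unforced cycle. It has no short one either, by phase 1.

*Step 4. No new segment of $F^*$ joins two ends of special segments.* By Lemma 8(b), whp all special segments have length at most $\lambda^2$. They are polylogarithmically many and randomly placed, and balls of radius $O(\ell_0)$ have size $n^{o(1)}$. So whp they are farther than $3\ell_0$ from each other and from all cycles of length at most $3\ell_0$. A new segment joining two of their ends would thus have more than $\ell_0$ edges.

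By Lemma 8(b), a uniform vertex is within distance $\lambda^2$ of the start of such a segment with probability $\lesssim K^{2\lambda^2}e^{-c\ell_0}$. The last part of Step 2 excludes this for all special segments.

*Step 5. The tour.* Condition on $G$, on $Q$, and on $\sigma$ restricted to $Q$. Let $\xi$ be the randomness of phase 3. Whp the conclusions of Steps 3 and 4 hold with conditional probability at least $\frac12$.

By Step 4 and phase 2, the pairing of $F^*$ closes no cycle within $Q$. It therefore induces a pairing $\pi_\xi$ of $U\setminus Q$. This pairing differs from $\pi_0$ in at most $n^{1-c}$ pairs, and by Step 4 it contains no deleted link.

Let $\mathcal S$ be the set of links of Lemma 8(a) outside $Q$. At each step of phase 3 there are $O(\delta n)$ soft edges, and they include all but $n^{1-c}$ members of $\mathcal S$. So, with probability at least $c$, that step can be coupled with an independent uniform sample from $\mathcal S$, and the coupling fails with probability $O(n^{-c})$. This supplies the samples required by Lemma 12.

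On $U\setminus Q$, the pairing $\sigma$ is uniform, conditioned on $\pi_0$ being alive at stage $j_1$. By Lemma 12, whp some $F^*$ is a tour in $G^\sigma$. ‖

*Proof of Theorem 1.* It remains to remove loops and digons. Let a superscript $-$ denote the part of a sum of marks that comes from lengths 1 and 2, and a superscript $+$ the rest.

Break each loop and digon of $F$ in the cheapest way. By planting, whp no other loop or digon appears. With the matching lower bound from planting,

$$n\,IP_n=I+\Sigma^-_{\rm sub}+o_* .$$

Theorem 3 then gives $n(TSP_n-IP_n)=\Sigma^+_{\rm sub}+o_*$. Putting in addition $\frac12$ on the marked odd cycles, as in Theorem 2, gives

$$n(IP_n-LP_n)\ge\Sigma^+_{\rm odd}-o_* . \tag{12}$$

Conversely, Theorem 2 gives

$$n(IP_n-LP_n)\le n\,IP_n-L=\Sigma^+_{\rm odd}+\Sigma^-_{\rm odd}+\Sigma^-_{\rm sub}+o_* .$$

Condition on there being no loop or digon with all costs at most $h'$. Given the simple graph, the probability of this event tends in probability to a positive constant. So the conditioning does not affect limit laws of $n(IP_n-LP_n)$. In the Poisson limit, it replaces the last two sums by tails of convergent series, and these tails vanish as $h'\to\infty$.

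Thus $n(IP_n-LP_n)$ is asymptotically stochastically dominated by $\Xi_{\rm odd}$, and (12) is an equality. The joint Poisson limit of the marks gives the convergence in law. The limits are finite by Theorem 2 and Lemma 10. They are positive because both intensities have infinite mass. ‖

Theorem 1 concerns convergence in law, for exponential costs. We have not proved that the mean of $n(TSP_n-IP_n)$ converges. The proof suggests that $n(TSP_n-HK_n)$ converges to $\Xi_{\rm odd}$, so that the whole Held–Karp gap would come from odd cycles, but we have shown only that it is bounded in probability.
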